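# The Price of an Unknown Norm in Linear Bandits Is $d^{1/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear bandit algorithm for a fixed arm set can match the worst-case regret bound without knowing the norm $S_*$ of the unknown parameter. That bound, however, is attained on arm sets where a norm bound is of little use. On other arm sets, a learner who knows $S_*$ can safely ignore many directions. We ask how much is lost when the comparison is made separately on each arm set, against the minimax regret of that arm set with $S_*$ known. For Gaussian noise, we show that the largest loss is a factor $d^{1/4}$, up to logarithmic factors and the usual lower-order term $S_*d$. If $S_*$ is known within a factor $\kappa$, the largest loss is $\min\{d^{1/4},\kappa^{1/3}\}$. The upper bounds hold for arm sets of any shape and cardinality and require no formula for their minimax regret. They improve on the factors $d^{1/2}$ and $\kappa^{1/2}$ that general model selection guarantees would give.

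## 1 INTRODUCTION

In the linear bandit problem with a fixed arm set $\mathcal X\subset\mathbb R^d$, a learner repeatedly pulls an arm $x_t\in\mathcal X$ and observes $y_t=\langle x_t,\theta^*\rangle+\eta_t$, where $\theta^*$ is unknown and $\eta_t$ is noise of unit variance. Its expected regret is

$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\Big(\max_{x\in\mathcal X}\langle x,\theta^*\rangle-\langle x_t,\theta^*\rangle\Big).$$

Standard algorithms such as OFUL (Abbasi-Yadkori et al., 2011) take a bound on $S_*=\|\theta^*\|$ as input. Gales et al. (2022) removed this input. Their algorithm OLSOFUL has regret $\tilde O(d\sqrt T+S_*d)$, as does a well-tuned OFUL, and they conclude that an unknown norm is free when the arm set is fixed.

This conclusion compares two bounds that are worst-case over arm sets. A practitioner has one arm set, and on it a norm bound may be valuable. Consider the arms $\pm e_1,\pm\epsilon e_2,\dots,\pm\epsilon e_d$. A learner who knows that $\epsilon S_*\le T^{-1/2}$ can discard the short arms and solve a two-armed problem. A norm-agnostic learner cannot. The natural benchmark is therefore

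$$M(S)=\inf_{\text{algorithms}}\ \sup_{\|\theta^*\|\le S}\mathrm{Reg}_T,$$

the minimax regret of the given arm set when $S$ is known. *How close can one algorithm come to $M(S_*)$ for all values of $S_*$ at once?*

We determine the answer up to logarithmic factors; see Table 1. Write $\bar M(S)=M(S)+\sqrt T$. On every arm set there is a norm-agnostic algorithm with

$$\mathrm{Reg}_T=\tilde O\big(d^{1/4}\,\bar M(S_*)+S_*d\big),$$

and on some arm sets the factor $d^{1/4}$ is necessary. If $S_*$ is known within a factor $\kappa\le d^{3/4}$, the right factor is $\kappa^{1/3}$. The term $S_*d$ cannot be removed. When the convex hull of $\mathcal X$ contains the origin, $\bar M$ can be replaced by $M$.

| Method | Knowledge of $S_*$ | Factor multiplying $\bar M(S_*)$ |
|---|---|---|
| OLSOFUL | none | $d$ |
| General model selection† | none | $d^{1/2}$ |
| General model selection† | within a factor $\kappa$ | $\kappa^{1/2}$ |
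| PROBE (Theorem 3) | within a factor $\kappa\le d^{3/4}$ | $\kappa^{1/3}$ |
| CAP (Theorem 6) | none | $d^{1/4}$ |
| Lower bound (Theorem 8) | within a factor $\kappa\le\infty$ | $\min\{d^{1/4},\kappa^{1/3}\}$ |

*Table 1: Guarantees over all arm sets, omitting logarithmic factors and the term $S_*d$. † These rows also presuppose base algorithms with regret $\bar M(S)\sqrt{t/T}$ at every time $t\le T$.*

The difficulty lies in the upper bounds, because we have no formula for $M(S)$ and must treat the minimax algorithms as black boxes. We use two tools. The first runs an arbitrary bandit algorithm while pulling only a small fraction of the arms it requests (Section 4). The second is a warmup whose error bars are valid for every $\theta^*$ and are short whenever $M(S_*)$ is small (Section 5). Section 6 gives the lower bounds, and Section 7 lists open problems.

## 2 RELATED WORK

Besides Gales et al. (2022), adaptation to the norm was studied by Ghosh et al. (2021) in a model with stochastic contexts and by Zhang et al. (2025) on ellipsoids. The latter attain the minimax regret up to a constant without prior knowledge, measuring $\theta^*$ in the norm defined by the ellipsoid itself. In our terms, the Euclidean ball carries no price. Measuring adaptivity by a ratio to the informed minimax rate follows Carmon and Hinder (2024), who study stochastic convex optimization.

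The closest general upper bounds come from model selection (Agarwal et al., 2017; Pacchiano et al., 2020; Cutkosky et al., 2021). If one base algorithm has regret $r\sqrt t$ at every time $t$, these methods give regret $\tilde O((b+r^2/b)\sqrt T)$, where $b\ge1$ is chosen in advance. Here $r$ can range from $1$ to about $d$, so the best choice of $b$ leaves a factor $\sqrt d$. If $r$ is known within a factor $\kappa$, it leaves $\sqrt\kappa$.

Adaptation is known to be costly in several bandit problems (Lattimore, 2015; Locatelli and Carpentier, 2018; Hadiji, 2019; Liu and Singh, 2023). The closest is Zhu and Nowak (2022), who determine the Pareto frontier for an unknown dimension $d_\star$. Their benchmark is $\sqrt{d_\star T}$, with $\log|\mathcal X|$ treated as a logarithmic factor. Our lower bounds use the hidden-arm argument common to these papers, with the hidden arms shortened. We also borrow from Hadiji (2019) and Zhu and Nowak (2022) the idea of trying models from largest to smallest and replaying the empirical distribution of an earlier run.

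Our simulation combines the splitting of a Gaussian observation into independent parts (see Leiner et al., 2025) with the matrix concentration method of Ahlswede and Winter (2002). Our warmup estimates first and then measures the error on fresh data, as in the theory of adaptive confidence sets (Robins and van der Vaart, 2006). With an evenly spread design, such sets have an unavoidable dimension-dependent width (Li, 1989). We avoid this by sampling at many scales, a device known as Levin's work investment strategy (Goldreich, 2014). The preprint arXiv:2612.11476 establishes a related gain from randomized designs when estimating the optimal value on the ball. Finally, Lemma 2(ii) is a version of the general kernel bandit lower bound of Ma and Scarlett (2026); we include a short proof of the form we need.

To our knowledge, the ratio to the known-norm minimax regret of an arbitrary arm set has not been studied before.

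## 3 BACKGROUNDS

**Assumptions.** The arm set $\mathcal X$ is a finite subset of the Euclidean unit ball with diameter $D>0$. No bound below depends on $|\mathcal X|$. The noise is i.i.d. Gaussian with known variance, which we scale to $1$. The horizon $T\ge2$ is known, and algorithms may be randomized.

**Notations.** Let $\mu^*=\max_{x\in\mathcal X}\langle x,\theta^*\rangle$. The gap of an arm $x$ is $\mu^*-\langle x,\theta^*\rangle\le2S_*$, and the *cost* of a collection of pulls is the sum of their gaps. For a distribution $\pi$ on $\mathcal X$, let $\mu(\pi)=\sum_x\pi_x\langle x,\theta^*\rangle$ and $V(\pi)=\sum_x\pi_xxx^\top$. We set $L=\lceil4\log T\rceil$ and $m=3d$. The letter $C$ denotes absolute constants.

**Conventions for the upper bounds.** If $T<32d$, every algorithm has regret at most $64S_*d$. We therefore assume $T\ge32d$ in Sections 4 and 5. This gives

$$\log_2T\le L,\qquad 2L^2e^{-L}\le1/T,\qquad 2^{-L}\le1/T,\qquad de^{-L}\le0.01. \tag{1}$$

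Our procedures are cut off after $T$ pulls. Since gaps are nonnegative, we may ignore the cutoff when bounding costs on a good event. An event of probability $O(1/T)$ contributes $O(S_*)$ to the regret.

**Spanners.** We use volumetric spanners (Hazan and Karnin, 2016) in the following form, padded with repeated arms if necessary.

**Lemma 1** (Bhaskara et al., 2023, Theorem 3.6). *Every finite nonempty $\mathcal A\subset\mathbb R^d$ contains $u_1,\dots,u_m$ such that each $x\in\mathcal A$ equals $\sum_i\alpha_iu_i$ for some $\|\alpha\|_2\le1$.*

By Cauchy–Schwarz, $xx^\top\preceq W:=\sum_iu_iu_i^\top$ for all $x\in\mathcal A$.

**The known-norm benchmark.** Define the effective dimension at radius $S>0$ by

$$k(S)=\max_\pi\ \mathrm{tr}\big[V(\pi)(V(\pi)+\lambda I)^{-1}\big],\qquad\lambda=\frac1{S^2T},$$

and set $k(0)=0$. The following facts are proved in Appendix A.

**Lemma 2.**

1. *(i) $M$ is nondecreasing, $SD/2\le M(S)\le SDT$, and $M(cS)\le cM(S)$ for $c\ge1$.*
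2. *(ii) $\sqrt{(1+k(S))T}\le12\bar M(S)$.*
3. *(iii) If $0\in\mathrm{conv}\,\mathcal X$, then either $\sqrt T\le8M(S)$, or every algorithm has regret at most $4M(S)$ whenever $S_*\le S$.*

By (iii), $\bar M$ can be replaced by $M$ in Theorems 3 and 6 when $0\in\mathrm{conv}\,\mathcal X$.

For each $S\in\{2^j:j\in\mathbb Z\}$, we fix an algorithm $A_S$ whose regret is at most $2M(S)$ whenever $S_*\le S$. We assume nothing about its behavior when $S_*>S$, or about how its regret is distributed over time.

## 4 THE ROUGHLY KNOWN NORM

Suppose that $S_0\le S_*\le\kappa S_0$ for known $S_0$ and $\kappa$. We would like to try $A_S$ for several radii $S$, but a full run with a large radius may cost far more than $M(S_*)$. We therefore run each candidate in an accelerated form.

The idea is to let the algorithm face the parameter $\theta^*/a$. One real pull carries as much information as $a^2$ pulls in that problem. The obstacle is that the algorithm may never request the same arm twice. Algorithm 1 overcomes this by pooling the real observations in a Gaussian vector $z$ and withdrawing from it exactly the information that each request needs. Its matrices are regarded as operators on the span of $\mathcal X$.

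> **Algorithm 1: FAST$(A,a)$**
>
> 1. Pull each arm of a spanner of $\mathcal X$ exactly $L$ times. Set $G=\sum xx^\top=LW$ and $z=\sum yx$, summing over these pulls.
> 2. For $t=1,\dots,T$:
>    - Receive a request $\tilde x_t$ from $A$.
>    - With probability $2/a^2$, pull $\tilde x_t$, observe $y$, and add $\tilde x_t\tilde x_t^\top$ to $G$ and $y\tilde x_t$ to $z$. Call this a *main pull*.
>    - Let $v=\tilde x_t/a$. If $G-vv^\top$ is not positive definite, halt.
>    - Draw $\zeta\sim N(0,1)$ and send $A$ the reward $\tilde y_t=v^\top G^{-1}z+\sqrt{1-v^\top G^{-1}v}\,\zeta$.
>    - Subtract $vv^\top$ from $G$ and $\tilde y_tv$ from $z$.

Algorithm 2 tries the radii from large to small, accelerating each one until its nominal cost is of order $\beta$. It maintains a distribution $\nu$ over arms and a lower confidence bound $\ell$ on $\mu(\nu)$. It interrupts any run that falls too far behind $\ell$. Given $\beta>0$, let

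$$s(a)=\max\{2^j: j\in\mathbb Z,\ M(2^j)\le a\beta\},$$

which is well defined by Lemma 2(i).

> **Algorithm 2: PROBE$(\rho,\beta,\nu,\ell)$**, with $\rho\ge2$ a power of two
>
> 1. Set $\omega=\sqrt{2TL}$ and $\Gamma=16\beta+\omega$.
> 2. For $a=\rho,\rho/2,\dots,2$, repeat the following $L$ times:
>    - Start a fresh run of FAST$(A_{s(a)},a)$, and let $y_1,y_2,\dots$ be the rewards of its main pulls.
>    - Interrupt the run as soon as $\sum_{i\le n}(\ell-y_i)>\Gamma$ for some $n$.
>    - If the run made $N\ge1$ main pulls and $(\sum_{i\le N}y_i-\omega)/N>\ell$, set $\ell$ to this value and $\nu$ to the empirical distribution of those pulls.
> 3. In all remaining rounds, pull an arm drawn from $\nu$.

**Theorem 3.** *Let $S_0>0$ and $1\le\kappa\le d^{3/4}$. Let $\rho$ be the smallest power of two that is at least $\max\{2,\kappa^{1/3}\}$. Run PROBE with $\beta=2\rho M(S_0)+\sqrt T$, any $\nu$, and $\ell=-\infty$. Whenever $S_0\le S_*\le\kappa S_0$,*

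$$\mathrm{Reg}_T\le C\big(L^{5/2}\,\kappa^{1/3}\,\bar M(S_*)+L^3S_*d\big).$$

The improvement over $\sqrt\kappa$ arises because acceleration has two effects. It divides the cost of $A_S$ by about $a$, and it multiplies the radius on which $A_S$ is reliable by $a$.

### 4.1 Proof of Theorem 3

The next lemma, proved in Appendix B, states these two effects.

**Lemma 4.** *Let $2\le a\le\sqrt{T/8}$ and $S_*\le aS$. The main pulls of FAST$(A_S,a)$ have expected cost at most $4M(S)/a$. With probability at least $1/2$, there are at least $T/a^2$ of them and their cost is at most $16M(S)/a$.*

We analyze PROBE in a form that also serves Section 5.

**Lemma 5.** *Let $2\le\rho\le2d^{1/4}$, $\beta\ge\sqrt T$, and $\ell\le\mu(\nu)$. Suppose that*

$$\text{(a)}\ \ S_*\le\rho\,s(\rho)\qquad\text{or}\qquad\text{(b)}\ \ \ell\ge\mu^*-\rho^2\beta/T.$$

*Then the first $T$ pulls of PROBE have expected cost at most $CL^{5/2}(\beta+\rho M(S_*))+CL^3S_*d$.*

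*Proof.* There are at most $L^2$ runs, so their spanner pulls cost at most $6L^3S_*d$ in total.

*Valid runs.* Call a power of two $a\ge2$ *valid* if $S_*\le a\,s(a)$. Validity is preserved when $a$ increases, so all valid runs precede all invalid ones. Since $\rho^2\le4d\le T/8$, Lemma 4 applies to every valid run. Its main pulls have expected cost at most $4\beta$, and an interruption can only lower this.

Let $a_*$ be the smallest power of two that is at least $\max\{2,M(S_*)/\beta\}$. Since $M(S_*)\le a_*\beta<M(2s(a_*))$, we have $S_*<2s(a_*)$. Thus $a_*$ is valid. Put $b=\min\{a_*,\rho\}$. Either $a_*=2$ or $a_*\le2M(S_*)/\beta$, so

$$b^2\beta\le4\beta+2\rho M(S_*). \tag{2}$$

*The good event.* Draw the randomness of each run in advance, including $T$ noise variables for its main pulls. Call a run *successful* if, left uninterrupted, it would make at least $T/a^2$ main pulls of total cost at most $16\beta$. Let $\mathcal E$ be the event that both of the following hold:

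- In every run, all partial sums of the main-pull noises lie in $[-\omega,\omega]$.
- If some $a\le\rho$ is valid, then one of the $L$ runs at the smallest valid value $a_0$ is successful.

By the Gaussian maximal inequality, Lemma 4 and (1),

$$\mathbb P(\mathcal E^c)\le2L^2e^{-L}+2^{-L}\le2/T.$$

We now work on $\mathcal E$. Every update preserves $\ell\le\mu(\nu)\le\mu^*$, and $\ell$ never decreases. We claim that every invalid run, and also Step 3, begins with

$$\ell\ge\mu^*-2\Gamma b^2/T. \tag{3}$$

Suppose first that some $a\le\rho$ is valid, so that $a_0\le b$. In a successful run at $a_0$,

$$\sum_{i\le n}(\ell-y_i)\le\sum_{i\le n}(\mu^*-y_i)\le16\beta+\omega=\Gamma$$

for every $n$. The run is therefore not interrupted, and it leaves $\ell\ge\mu^*-(16\beta+2\omega)a_0^2/T$. This gives (3). If no $a\le\rho$ is valid, then (a) fails and $b=\rho$, so (3) follows from (b).

*Invalid runs and Step 3.* Let an invalid run make $N\ge1$ main pulls, with noises $\eta_i$. It was not interrupted after $N-1$ of them, so their cost is

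$$\sum_{i<N}\big[(\mu^*-\ell)+(\ell-y_i)+\eta_i\big]\le2\Gamma b^2+\Gamma+\omega.$$

The last pull costs at most $2S_*$. Step 3 has conditional expected cost at most $T(\mu^*-\ell)\le2\Gamma b^2$. Since $\Gamma\le C\sqrt L\,\beta$, summing over the runs and applying (2) proves the lemma. ∎

To prove Theorem 3, note that $\rho\le2\kappa^{1/3}\le2d^{1/4}$. By Lemma 2(i),

$$M(2\rho^2S_0)\le2\rho^2M(S_0)\le\rho\beta.$$

Hence $s(\rho)\ge\rho^2S_0$, and $\rho\,s(\rho)\ge\kappa S_0\ge S_*$. Condition (a) holds, and $\beta\le2\rho\bar M(S_*)$. Lemma 5 completes the proof. ∎

## 5 THE UNKNOWN NORM

Without a range for $S_*$, we can neither choose $\beta$ in advance nor ensure condition (a). We instead obtain both $\beta$ and condition (b) from a warmup.

With $N$ pulls, ordinary least squares estimates all mean rewards to accuracy about $d/\sqrt N$, whatever the norm. Algorithm 3 achieves accuracy about $\sqrt{d(1+k(S_*))/N}$ and *certifies* it without knowing $S_*$.

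> **Algorithm 3: CERTIFY$(\mathcal A,n)$**
>
> 1. Take a spanner $u_1,\dots,u_m$ of $\mathcal A$. Let $U$ have rows $u_i^\top$ and singular value decomposition $U=\sum_j\sigma_jp_jv_j^\top$, with all $\sigma_j>0$.
> 2. Pull each $u_i$ exactly $n$ times, and let $\bar y\in\mathbb R^m$ hold the average rewards. Set
> $$\hat c_j=\mathrm{sign}(p_j^\top\bar y)\Big(|p_j^\top\bar y|-\sqrt{2\log(m)/n}\Big)_+,\qquad\hat\theta=\sum_j\frac{\hat c_j}{\sigma_j}v_j.$$
> 3. For each $h\in\{1,2,4,\dots\}$ with $h\le m$, draw $\lceil mL/h\rceil$ indices from $\{1,\dots,m\}$ uniformly with replacement. For each draw $i$, make $nh$ fresh pulls of $u_i$ and average the residuals $y-\langle u_i,\hat\theta\rangle$. Let $Z_h$ be the largest absolute value of these averages.
> 4. Return $\hat\theta$ and $w=\Big(\sum_h\big(\sqrt h\,Z_h+\sqrt{2L/n}\big)^2\Big)^{1/2}$.

> **Algorithm 4: CAP (Certify And Probe)**
>
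> 1. Set $\mathcal A_0=\mathcal X$ and $J=\max\{0,\lfloor\log_2(T/(3d^{3/2}))\rfloor\}$.
> 2. For $j=0,\dots,J$:
>    - Let $(\hat\theta_j,w_j)=\text{CERTIFY}(\mathcal A_j,2^j)$ and $\hat x_j\in\arg\max_{x\in\mathcal A_j}\langle x,\hat\theta_j\rangle$.
>    - Let $\mathcal A_{j+1}=\{x\in\mathcal A_j:\langle\hat x_j-x,\hat\theta_j\rangle\le2w_j\}$.
> 3. Let $\rho$ be the smallest power of two that is at least $\max\{2,d^{1/4}\}$. Run PROBE on the full arm set $\mathcal X$, with $\nu$ the point mass at $\hat x_J$ and
> $$\beta=\sqrt T+2w_JT/\rho^2,\qquad\ell=\langle\hat x_J,\hat\theta_J\rangle-w_J.$$

**Theorem 6.** *For every arm set and every $\theta^*\in\mathbb R^d$, CAP satisfies*

$$\mathrm{Reg}_T\le C\big(L^4\,d^{1/4}\,\bar M(S_*)+L^3S_*d\big).$$

The logarithmic factors do not involve $S_*$. The exponent comes from the following balance. A warmup of about $T/\rho^2$ pulls costs about $\sqrt d\,\bar M(S_*)/\rho$ and yields a budget $\beta$ of the same order. PROBE then adds $\rho M(S_*)$. The two terms agree at $\rho=d^{1/4}$.

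**Remark 1.** We make no efficiency claim for the minimax algorithms $A_S$. However, the proof is a reduction. It applies with $M$ replaced by any finite nondecreasing function $M'\ge M$ that tends to zero as $S\to0$, given algorithms with regret at most $2M'(S)$. Apart from calling these algorithms and evaluating $s(a)$, CAP uses a number of operations polynomial in $d$, $T$ and $|\mathcal X|$.

### 5.1 Proof of Theorem 6

The guarantee of CERTIFY is proved in Appendix C.

**Lemma 7.** *Let $\mathcal A\subseteq\mathcal X$ be nonempty and let $n\ge1$ be an integer with $mn\le T$. CERTIFY makes at most $CL^2dn$ pulls, all in $\mathcal A$. Moreover:*

1. *(i) With probability at least $1-2Le^{-L}$, we have $\max_{x\in\mathcal A}|\langle x,\hat\theta-\theta^*\rangle|\le w$.*
2. *(ii) $\mathbb Ew\le CL^{3/2}\bar M(S_*)/\sqrt{nT}$.*

The choice of $J$ gives $m2^J\le T$, $J+1\le L$ and $2^J\ge T/(6d^{3/2})$. Lemma 7 thus applies to each phase, conditionally on the past. By (1), the event $\mathcal G$ that (i) holds in all phases has probability at least $1-1/T$.

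On $\mathcal G$, an optimal arm is never eliminated, and every arm of $\mathcal A_{j+1}$ has gap at most $4w_j$. Phase $0$ costs at most $CL^2S_*d$. If $J\ge1$, then $2^J\le T/d^{3/2}$, so the later phases contribute on $\mathcal G$ an expected cost of at most

$$\sum_{j=1}^JCL^2d\,2^j\,\mathbb Ew_{j-1}\le CL^{7/2}d\sqrt{2^J/T}\,\bar M(S_*)\le CL^{7/2}d^{1/4}\bar M(S_*).$$

Also on $\mathcal G$, the inputs to PROBE satisfy

$$\mu(\nu)\ge\ell\ge\mu^*-2w_J\ge\mu^*-\rho^2\beta/T.$$

Conditionally on the warmup, Lemma 5 therefore applies with condition (b). Finally, Lemma 7(ii) gives

$$\mathbb E\beta\le\sqrt T+\frac{2T}{\sqrt d}\cdot\frac{CL^{3/2}\bar M(S_*)}{\sqrt{2^JT}}\le CL^{3/2}d^{1/4}\bar M(S_*).$$

Taking the expectation of the bound in Lemma 5 and using $\rho\le2d^{1/4}$ completes the proof. ∎

## 6 THE LOWER BOUNDS

Both exponents are optimal, even on small symmetric arm sets.

**Theorem 8.** *Let $d\ge16$, $\kappa\in[8,\infty]$, $S_0>0$ and $T\ge d^4\max\{S_0,1/S_0\}^2$. There is a symmetric set of at most $2d$ arms on which every algorithm satisfies*

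$$\mathrm{Reg}_T\ge2^{-11}\min\{d^{1/4},\kappa^{1/3}\}\,\big(\bar M(S_*)+S_*d\big)$$

*for some $\theta^*$ with $S_0\le S_*\le\kappa S_0$.*

The next result shows that the additive term $S_*d$ is needed in Theorem 6. An unknown norm can force this term on an arm set where a known norm avoids it.

**Theorem 9.** *Let $d\ge2$, $T\ge d^2$ and $\mathcal X=\{\pm e_1,\pm e_2/d,\dots,\pm e_d/d\}$. Then $\bar M(S)\le CS$ for all $S\ge dT$. Yet every algorithm has $\mathrm{Reg}_T\ge S_*d/32$ for some $\theta^*$ with $S_*\ge dT$.*

**Remark 2.** As usual for minimax bounds, the hard instances depend on $T$. The theorems are consistent with the bound of Gales et al. (2022), since on these arm sets $M(S)$ is far below $d\sqrt T+Sd$ for large $d$.

### 6.1 Proofs of Theorems 8 and 9

For $\gamma,\epsilon\in(0,1]$ and $1\le K<d$, consider the arms $\pm\gamma e_1$ and $\pm\gamma\epsilon e_i$, where $2\le i\le K+1$. Define

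$$\theta_0=S_0e_1,\qquad\theta_i=S_0e_1+(2S_0/\epsilon)e_i,\qquad\delta=\gamma S_0.$$

Note that $S_0\le\|\theta_i\|\le3S_0/\epsilon$. The following trade-off is in the style of Lattimore (2015).

**Lemma 10.** *If $\delta\ge T^{-1/2}$, every algorithm has regret at least $\frac K{16}\max\{\delta,1/\delta\}$ under $\theta_0$, or at least $\delta T/2$ under some $\theta_i$.*

*Proof.* Let $N_i$ count the pulls of $\pm\gamma\epsilon e_i$. These arms have gap $\delta$ under $\theta_0$. If the first alternative fails, some $i$ has

$$\mathbb E_0N_i\le\tfrac1{16}\max\{1,\delta^{-2}\}\le T/16.$$

The laws of the history under $\theta_0$ and $\theta_i$ are then within total variation $1/4$. For $\delta\le1$, this follows from Pinsker's inequality, since their relative entropy is $2\delta^2\mathbb E_0N_i\le1/8$. For $\delta>1$, the total variation is at most $\mathbb P_0(N_i\ge1)\le1/16$.

Thus $\mathbb E_iN_i\le T/2$. Under $\theta_i$, every arm other than $\gamma\epsilon e_i$ has gap at least $\delta$, which gives the second alternative. ∎

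To bound $M$ from above we use MOSS. On $K'$ arms, its regret is at most $39\sqrt{K'T}$ plus the sum of the gaps (Lattimore and Szepesvári, 2020, Theorem 9.1).

*Proof of Theorem 8.* Let $r=\min\{d^{1/4},\kappa^{1/3}\}\ge2$, and take

$$K=\lfloor r^4\rfloor-1\ge r^4/2,\qquad\epsilon=3/r^3,\qquad\delta=r^3/\sqrt T,\qquad\gamma=\delta/S_0.$$

The assumption on $T$ gives $\gamma,\delta\le1$. All the parameters have norms in $[S_0,r^3S_0]\subseteq[S_0,\kappa S_0]$ and satisfy $S_*d\le\sqrt T$.

Running MOSS on $\pm\gamma e_1$ alone gives

$$M(S_0)\le56\sqrt T+2\delta+\epsilon\delta T\le61\sqrt T.$$

Running it on all arms gives $M(\|\theta_i\|)\le(56r^2+4)\sqrt T$. Hence $\bar M(S_*)+S_*d$ is at most $63\sqrt T$ under $\theta_0$ and at most $58r^2\sqrt T$ under $\theta_i$.

By Lemma 10, the regret is at least $r\sqrt T/32$ under $\theta_0$ or at least $r^3\sqrt T/2$ under some $\theta_i$. In both cases the ratio is at least $2^{-11}r$. ∎

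*Proof of Theorem 9.* Suppose $S\ge dT$ is known, and let $q=\sqrt{2\log T}$. Pull $e_1$ once and observe $y$. If $|y|>S/d+q$, commit to $\mathrm{sign}(y)e_1$. Otherwise run MOSS on all arms.

With probability at least $1-2/T$, the first noise has absolute value at most $q$. On this event, a commitment is always to an optimal arm, and MOSS is run only if all gaps are at most $2(S/d+2q)$. Thus

$$M(S)\le10S+56\sqrt{dT}+8dq\le CS.$$

For the lower bound, apply Lemma 10 with $\gamma=1$, $\epsilon=1/d$, $K=d-1$ and $S_0=dT$. The regret is at least $S_0d/32$ under $\theta_0$, or at least $S_0T/2\ge\|\theta_i\|d/6$ under some $\theta_i$. ∎

## 7 CONCLUSION

Compared with the best algorithm for the same arm set and a known norm, a norm-agnostic learner loses at most a factor $\tilde O(d^{1/4})$ in the leading term, and this is tight. Knowing the norm within a factor $\kappa$ changes the worst-case loss to $\tilde\Theta(\min\{d^{1/4},\kappa^{1/3}\})$.

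Several questions remain. First, FAST relies on Gaussian noise of known variance, and we do not know whether the upper bounds extend to all sub-Gaussian noise. Second, the warmup and the replay step both need arms to remain available, so the price for changing arm sets is open. Third, we have determined the largest price over arm sets, and it would be useful to compute the price of a given arm set from its geometry. Finally, we have not optimized the logarithmic factors.

# Supplementary Material

## A Proof of Lemma 2

Let $v$ be the unit direction of a diameter of $\mathcal X$. For every arm and every $s>0$, the gaps under $sv$ and $-sv$ sum to $sD$.

**(i)** Monotonicity and $M(S)\le SDT$ are immediate. The first pull has the same law under $Sv$ and $-Sv$, so $M(S)\ge SD/2$.

For $c\ge1$, replace each reward $y$ by $y/c+\sqrt{1-c^{-2}}\,\zeta$, with a fresh $\zeta\sim N(0,1)$. This simulates the parameter $\theta^*/c$, whose gaps are $c$ times smaller. Hence $M(cS)\le cM(S)$.

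**(ii)** The claim is trivial if $k(S)<32$, so assume $k(S)\ge32$. Fix an algorithm. Let $\pi$ be its expected empirical distribution of pulls under the parameter $0$, and put $V=V(\pi)$. Define

$$g=\max_{x\in\mathcal X}x^\top(V+\lambda I)^{-1}x,$$

and let $x_0$ attain the maximum.

The map $B\mapsto\mathrm{tr}[B(B+\lambda I)^{-1}]=d-\lambda\,\mathrm{tr}[(B+\lambda I)^{-1}]$ is monotone on positive semidefinite matrices. So for any $V'=V(\pi')$,

$$\mathrm{tr}[V'(V'+\lambda I)^{-1}]\le\mathrm{tr}[(V+V')(V+V'+\lambda I)^{-1}]\le\mathrm{tr}[(V+V')(V+\lambda I)^{-1}]\le2g.$$

Thus $g\ge k(S)/2\ge16$.

Take $\theta=(V+\lambda I)^{-1}x_0/\sqrt{gT}$. Then $\theta^\top(V+\lambda I)\theta=1/T$, which gives $\|\theta\|\le S$ and $T\theta^\top V\theta\le1$. Also $\langle x_0,\theta\rangle=\sqrt{g/T}$.

Let $N$ count the rounds in which $\langle x_t,\theta\rangle\ge\frac12\sqrt{g/T}$. Then

$$\mathbb E_0N\le\frac{4T}{g}\,T\theta^\top V\theta\le\frac T4.$$

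The relative entropy between the laws under $0$ and $\theta$ is $T\theta^\top V\theta/2\le1/2$. Pinsker's inequality gives $\mathbb E_\theta N\le3T/4$. The regret under $\theta$ is therefore at least $\sqrt{gT}/8\ge\sqrt{k(S)T}/12$. The algorithm was arbitrary, so $\sqrt{k(S)T}\le12M(S)$, and (ii) follows.

**(iii)** If $0\in\mathrm{conv}\,\mathcal X$, then $|\langle x,v\rangle|\le D$ for all arms. Let $s=\min\{S,1/(2D\sqrt T)\}$. The laws under $\pm sv$ have relative entropy at most $2s^2D^2T\le1/2$, and hence total variation at most $1/2$. The two regrets thus sum to at least $sDT/2$, so

$$M(S)\ge\min\{SDT/4,\ \sqrt T/8\}.$$

Since every algorithm has regret at most $SDT$ when $S_*\le S$, the claim follows. ∎

## B Proof of Lemma 4

**The simulated rewards have the right law.** Let the *simulated history* consist of the random choices made so far by $A_S$, its requests, the rewards sent to it, and the indicators $\xi_t$ of main pulls. It does not contain the real rewards. The matrix $G$ is a function of this history.

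We claim that, conditionally on this history, $z\sim N(G\theta^*,G)$ at every stage. This holds after Step 1. A new request and a new indicator use only the simulated history and fresh randomness, so they preserve the claim. A main pull of $x$ adds to $z$ an independent vector with law $N(xx^\top\theta^*,xx^\top)$, so it also preserves the claim.

Now consider a withdrawal. Since $G-vv^\top\succ0$, we have $v^\top G^{-1}v<1$, and $\tilde y_t$ is well defined. Conditionally on the simulated history, $(z,\tilde y_t)$ is jointly Gaussian, with

$$\mathbb E\tilde y_t=\langle v,\theta^*\rangle=\langle\tilde x_t,\theta^*/a\rangle,\qquad\mathrm{Var}(\tilde y_t)=1,\qquad\mathrm{Cov}(z,\tilde y_t)=v.$$

Thus $z-\tilde y_tv$ is uncorrelated with $\tilde y_t$, and hence independent of it. Its mean is $(G-vv^\top)\theta^*$ and its covariance is $G-vv^\top$. The claim therefore survives adding $\tilde y_t$ to the history.

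If FAST halts, continue the run for the analysis only, using fresh indicators and rewards drawn from $N(\langle\tilde x_t,\theta^*/a\rangle,1)$. The requests $\tilde x_1,\dots,\tilde x_T$ then have exactly the law of the pulls of $A_S$ under $\theta^*/a$.

**Halting is unlikely.** Let $b_t=W^{-1/2}\tilde x_t$, so that $\|b_t\|\le1$. Define

$$Y_t=\sum_{i\le t}(a^{-2}-\xi_i)b_ib_i^\top.$$

The matrix tested in round $t$ is $W^{1/2}(LI-Y_t)W^{1/2}$. Halting therefore requires $\lambda_{\max}(Y_t)\ge L$ for some $t$.

For $u\in[0,1]$ we have $1-e^{-u}\ge u/2$, so

$$\mathbb E\,e^{(a^{-2}-\xi_t)u}=e^{u/a^2}\Big(1-\frac2{a^2}(1-e^{-u})\Big)\le1.$$

Taking $u=\|b_t\|^2$ shows that $\mathbb E\exp((a^{-2}-\xi_t)b_tb_t^\top)\preceq I$, conditionally on the past and on $b_t$. By the Golden–Thompson inequality $\mathrm{tr}\,e^{A+B}\le\mathrm{tr}(e^Ae^B)$, the process $\mathrm{tr}\,e^{Y_t}$ is a nonnegative supermartingale. It starts at a value at most $d$. Ville's inequality bounds the halting probability by $de^{-L}\le0.01$.

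**Cost and number of main pulls.** Since $\|\theta^*/a\|\le S$, the requests have expected cost at most $2M(S)$ when gaps are measured under $\theta^*/a$. Measured under $\theta^*$, their expected cost is at most $2aM(S)$. Each request is selected by a fresh indicator of mean $2/a^2$. The main pulls therefore have expected cost at most $4M(S)/a$.

By Markov's inequality, their cost exceeds $16M(S)/a$ with probability at most $1/4$. By a Chernoff bound,

$$\mathbb P\Big(\sum_t\xi_t<T/a^2\Big)\le e^{-T/(4a^2)}\le e^{-2}.$$

The three failure probabilities sum to less than $1/2$. ∎

## C Proof of Lemma 7

There are at most $L$ values of $h$, and each uses $\lceil mL/h\rceil nh\le2mLn$ pulls. This gives the bound on the number of pulls.

Let $f=U(\theta^*-\hat\theta)\in\mathbb R^m$ be the vector of errors on the spanner. By Lemma 1,

$$\max_{x\in\mathcal A}|\langle x,\hat\theta-\theta^*\rangle|\le\|f\|. \tag{4}$$

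**The certificate is valid.** Condition on $\hat\theta$. Let $f_{(1)}\ge\dots\ge f_{(m)}$ be the absolute values of the entries of $f$ in decreasing order. Grouping the ranks into blocks $[h,2h)$ gives

$$\|f\|^2\le\sum_hh\,f_{(h)}^2. \tag{5}$$

Fix $h$. The probability that no draw falls among the $h$ largest entries is at most $(1-h/m)^{mL/h}\le e^{-L}$. If some draw does, consider the first one. Its averaged noise has variance $1/(nh)$, so except with probability $e^{-L}$ its average has absolute value at least $f_{(h)}-\sqrt{2L/(nh)}$.

With probability at least $1-2Le^{-L}$, we therefore have

$$\sqrt h\,f_{(h)}\le\sqrt h\,Z_h+\sqrt{2L/n}\qquad\text{for all }h.$$

Together with (4) and (5), this proves (i).

**The certificate is not much larger than the error.** Still conditioning on $\hat\theta$, write $N_h=\lceil mL/h\rceil$. Bounding a maximum by a sum shows that the largest sampled $f_i^2$ has expectation at most $N_h\|f\|^2/m\le2L\|f\|^2/h$. The largest squared averaged noise has expectation at most $C\log(2N_h)/(nh)\le CL/(nh)$. Hence $\mathbb E[hZ_h^2\mid\hat\theta]\le CL(\|f\|^2+1/n)$, and summing over $h$ gives

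$$\mathbb E[w^2\mid\hat\theta]\le CL^2\big(\|f\|^2+1/n\big). \tag{6}$$

**The error adapts to the norm.** We use Theorem 1 of Donoho and Johnstone (1994). It states that if $c\in\mathbb R^m$ is observed with independent $N(0,\varepsilon^2)$ errors, then soft thresholding at $\varepsilon\sqrt{2\log m}$ has expected squared error at most

$$(2\log m+1)\Big(\varepsilon^2+\sum_j\min\{c_j^2,\varepsilon^2\}\Big).$$

Apply this with $\varepsilon^2=1/n$ to the coordinates of $U\theta^*$ in an orthonormal basis of $\mathbb R^m$ that extends $(p_j)$. The coordinate along $p_j$ is $c_j=\sigma_j\langle v_j,\theta^*\rangle$, so $|c_j|\le\sigma_jS_*$. The added coordinates are zero, and our estimate sets them to zero, which can only reduce the error. Therefore

$$\mathbb E\|f\|^2\le\frac{2\log m+1}n\Big(1+\sum_j\min\{nS_*^2\sigma_j^2,1\}\Big).$$

Let $\pi$ be the empirical distribution of $u_1,\dots,u_m$. The nonzero eigenvalues of $V(\pi)$ are $\sigma_j^2/m$. Using $n\le T/m$ and $\min\{u,1\}\le2u/(1+u)$, we obtain

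$$\sum_j\min\{nS_*^2\sigma_j^2,1\}\le2\sum_j\frac{TS_*^2\sigma_j^2/m}{1+TS_*^2\sigma_j^2/m}\le2k(S_*).$$

With (6), this yields $\mathbb Ew^2\le CL^3(1+k(S_*))/n$. Jensen's inequality and Lemma 2(ii) give (ii). ∎
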